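\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}
\usepackage{hyperref}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sig}{\tilde{\bm{\Sigma}}}

\begin{document}
\title{A Short Proof of Covariance Decay for Batch Active Learning with Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Covariance Decay for Batch Active Learning}
\institute{}
\maketitle

\begin{abstract}
Yu, Zimmer and Nguyen-Tuong proved that, in batch active learning of a Gaussian process with derivative observations, the average determinant, trace or maximum eigenvalue of the predictive covariance decays as $\mathcal{O}(\log(t)^{d+1}/t)$. We give a short, self-contained proof from the exponential series and Bessel's inequality, without information gain or spectral estimates for the kernel. The proof has explicit constants and also gives the bound $\mathcal{O}(\log(t)^{d}/t)$ for the single round $t$.
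\end{abstract}

\section{Introduction}
\label{sect1}

In batch active learning (BAL), a learner picks several inputs at once, measures an unknown function there, and updates its model. For a Gaussian process (GP) model, a natural choice is the batch whose predictive covariance matrix is largest. Size can be measured by the \emph{determinant} (D-optimality), the \emph{trace} (A-optimality) or the \emph{maximum eigenvalue} (E-optimality).

Yu et al.~\cite{yu2024} study this strategy when every measurement also returns a noisy gradient, and call it \emph{BALGPD}. Their Theorem~1 says that gradients can only shrink the predictive covariance. Their main result, Theorem~2, says that for the squared exponential kernel in dimension $d$, each criterion averaged over $t$ rounds is $\mathcal{O}(\log(t)^{d+1}/t)$. Its proof discards the gradients, compares the criterion with a log-determinant, and sums the log-determinants to an information gain. The rate itself is then imported from Theorem~5 of Srinivas et al.~\cite{srinivas2012}, which rests on the eigenvalue decay of the kernel's integral operator, a discretisation of the domain and submodularity.

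We take a more direct route. The prediction errors of successive measurements are orthogonal, while the values of the GP all lie close to one subspace of dimension $D=\mathcal{O}(\log(t)^d)$. Let $V_\tau$ be the largest predictive variance at round $\tau$. If a point of largest variance is measured in each round, Bessel's inequality gives
\[
V_s^2+V_{s+1}^2+\dots+V_t^2\;\le\;2(1+\sigma^2)\,(D V_s+1/t),
\]
where $\sigma^2$ is the noise variance. The left side is quadratic in the variances and the right side is linear. This forces $V_\tau=\mathcal{O}(D/\tau)$ for $\tau\le t$, and the remaining logarithm in the theorem comes from the harmonic series.

Our contributions are the following.
\begin{itemize}
\item We prove the decay theorem of \cite{yu2024} for all three criteria and every batch size, with explicit constants and without quoting any kernel estimate. Convexity of the domain is not needed.
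\item From the same argument we bound the criterion at round $t$ itself by $\mathcal{O}(\log(t)^d/t)$, uniformly over all batches.
\end{itemize}

Section~\ref{sect2} compares the proof with earlier ones and credits its ingredients. Section~\ref{sect3} fixes the model and the algorithm, Section~\ref{sect4} states the results, and Section~\ref{sect5} discusses their scope. Complete proofs are in the supplementary material (Appendix~\ref{supp}).

\section{Related Work}
\label{sect2}

The usual way to bound a sum of GP predictive variances is through the maximum information gain $\gamma_t$ \cite{seeger2008,srinivas2012}. Zimmer et al.~\cite{zimmer2018} applied it to D-optimal trajectories, and Yu et al.~\cite{yu2024} added derivatives and the other two criteria. The recent analysis of greedy sampling with differential observations by Leroux et al.~\cite{leroux2026} also goes through information gain.

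The bound on $\gamma_t$ has been simplified and sharpened since \cite{srinivas2012}. Vakili et al.~\cite{vakili2021} split the kernel into a low-rank part and a small remainder, assuming uniformly bounded Mercer eigenfunctions. Iwazaki~\cite{iwazaki2026} improved the rate for the squared exponential kernel. Janz et al.~\cite{janz2026} showed that its exact order on a cube is $\log(t)^{d+1}/(\log\log t)^{d}$, with no assumption on eigenfunctions. Inserting their upper bound into \cite{yu2024} gives the simplest complete earlier proof that we know. It has five steps: removing the gradients; comparing each criterion with a log-determinant; the chain rule for log-determinants; a low-rank approximation of the kernel; and converting that approximation into a bound on $\gamma_t$, by matrix monotonicity and an integral over the noise level. We keep only the low-rank approximation, for which the well-known Taylor features of the kernel \cite{steinwart2006,cotter2011} suffice. The other four steps are replaced by one use of Bessel's inequality and a scalar quadratic inequality.

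The closest precedent for our method is the analysis of greedy reduced bases by Binev et al.~\cite{binev2011} and DeVore et al.~\cite{devore2013}. From them we take the idea of testing a block of consecutive Gram--Schmidt vectors against a low-dimensional approximating subspace. Their results were transferred to greedy kernel interpolation in \cite{santin2017} and to its regularised version in \cite{santin2018}. What we add is the use of this test with noisy measurements, where the subspace approximates only the latent values and not the measurements. The noise makes the resulting inequality quadratic on one side, which produces the rate $1/t$. In finite dimension, Carpentier et al.~\cite{carpentier2020} give a different alternative to the log-determinant argument, based on trace and eigenvalue perturbation inequalities.

\section{Batch Active Learning in GP Regression}
\label{sect3}

Let $\X\subset\mathbb{R}^d$ be non-empty and compact. Let $f$ be a centred GP on $\mathbb{R}^d$ with the \emph{squared exponential kernel}
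\begin{equation}\label{kernel}
k(\x,\x')=\sigma_f^2\exp\bigl(-\tfrac12|\bm{\Lambda}(\x-\x')|^2\bigr),\qquad \sigma_f^2\le 1,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $\bm{\Lambda}$ is the matrix of inverse length scales. The condition $\sigma_f^2\le1$ is the hypothesis $k(\cdot,\cdot)\le1$ of \cite{yu2024}. As in the analysis there, the hyperparameters and the batch size $n$ are fixed. We put $R:=\max_{\x\in\X}|\bm{\Lambda}\x|$.

\subsection{Gaussian Process Regression with Derivatives}

A measurement at $\x$ yields $1+d$ scalar observations: $f(\x)$ and its partial derivatives, each with independent $\mathcal{N}(0,\sigma^2)$ noise, $\sigma>0$. Collect all observations made so far in a vector $\mathbf{o}$ with covariance matrix $\mathbf{G}$. For a batch $\x_{1:n}\in\X^n$, set $B_{ji}=\mathbb{E}[o_jf(\x_i)]$. The predictive covariance of the function values is
\begin{equation}\label{predcov}
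\Sig_p(\x_{1:n})=\bigl(k(\x_i,\x_j)\bigr)_{i,j=1}^n-\mathbf{B}^T\mathbf{G}^{-1}\mathbf{B}.
\end{equation}
We write $\bm{\Sigma}(\x_{1:n})$ for the same matrix when the derivatives are left out of $\mathbf{o}$.

Regard random variables as vectors with inner product $\langle a,b\rangle=\mathbb{E}[ab]$ and norm $\|\cdot\|$. The projection of $f(\x_i)$ onto the span $Y$ of the observations is $(\mathbf{B}^T\mathbf{G}^{-1}\mathbf{o})_i$. So, if $Q$ is the orthogonal projection onto $Y^\perp$, Equation~\eqref{predcov} is the Gram matrix
\begin{equation}\label{gram}
\Sig_p(\x_{1:n})=\bigl(\langle Qf(\x_i),Qf(\x_j)\rangle\bigr)_{i,j=1}^n .
\end{equation}
We use only this standard form. The derivatives enter only by enlarging $Y$.

\subsection{The Active Learning Algorithm}

Let $\I$ be the determinant, the trace or the maximum eigenvalue. \emph{BALGPD} starts from any finite set of initial measurements. In round $\tau=1,2,\dots$ it selects
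\begin{equation}\label{rule}
\x^*_{1:n,\tau}\in\argmax_{\x_{1:n}\in\X^n}\ \I\bigl(\Sig_{p,\tau-1}(\x_{1:n})\bigr)
\end{equation}
and measures at these $n$ points. Here $\Sig_{p,\tau-1}$ is the matrix \eqref{predcov} given the initial data and the first $\tau-1$ rounds, and ties are broken arbitrarily. Since \eqref{predcov} depends on the inputs alone, we may fix the selected batches and treat them as deterministic.

\section{Theoretical Analysis}
\label{sect4}

We first state two propositions that hold however the batches are selected. We then combine them with the rule \eqref{rule} to obtain the decay rate.

\subsection{An Inequality for the Predictive Variances}

\begin{definition}\label{def}
Let $Y_\tau$ be the span of all observations made before round $\tau$, and let $Q_\tau$ be the orthogonal projection onto $Y_\tau^\perp$. Let $\z_\tau$ be a point of the $\tau$-th selected batch whose predictive variance $\|Q_\tau f(\cdot)\|^2$ is largest within that batch. Set
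\[
v_\tau:=\|Q_\tau f(\z_\tau)\|^2,\qquad V_\tau:=\max_{\x\in\X}\|Q_\tau f(\x)\|^2 .
\]
\end{definition}

Clearly $v_\tau\le V_\tau$. The spaces $Y_\tau$ increase, so $1\ge V_1\ge V_2\ge\cdots$.

The first proposition is the only place where the form of the kernel matters.

\begin{proposition}\label{prop_taylor}
For $t\ge2$, let $D_t:=\lceil\max\{e^2R^2,\,2\log t\}\rceil^{d}$. There is a subspace $U$ of dimension at most $D_t$ such that $\dist(f(\x),U)\le1/t$ for all $\x\in\X$.
\end{proposition}

\begin{proof}[Sketch]
Truncate the exponential series. See Appendix~\ref{supp1}.
\end{proof}

The second proposition turns this dimension bound into a bound on variances.

\begin{proposition}\label{prop_bessel}
Let $c:=2(1+\sigma^2)$. For $t\ge2$ and $1\le s\le t$,
\begin{equation}\label{key}
\sum_{\tau=s}^t v_\tau^2\le c\,\Bigl(D_tV_s+\frac1t\Bigr).
\end{equation}
\end{proposition}

\begin{proof}[Sketch]
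The normalised errors in predicting the noisy values at $\z_s,\dots,\z_t$ are orthonormal. Project them onto $Q_sU$ and apply Bessel's inequality. See Appendix~\ref{supp1}.
\end{proof}

\subsection{Decay of the Predictive Covariance}

The two theorems below carry the same numbers as in \cite{yu2024}. The first is the familiar fact that further Gaussian observations reduce covariance. We include it for completeness; the proof of the second does not use it.

\begin{theorem}\label{thm_order}
For the same measured inputs and any batch $\x_{1:n}$, we have $\bm{\Sigma}(\x_{1:n})\succeq\Sig_p(\x_{1:n})$; that is, the difference is positive semidefinite.
\end{theorem}

\begin{proof}
By \eqref{gram}, $\mathbf{a}^T\Sig_p(\x_{1:n})\mathbf{a}=\dist(\sum_ia_if(\x_i),Y)^2$ for all $\mathbf{a}\in\mathbb{R}^n$. Leaving out the derivatives shrinks $Y$, which cannot decrease this distance. \qed
\end{proof}

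\begin{theorem}\label{thm_decay}
Let $\X$ be compact, let $k$ be the kernel \eqref{kernel}, and let $\I$ be the determinant, the trace or the maximum eigenvalue. Suppose the data are collected by \eqref{rule}. Then, for $t\ge2$ and arbitrary batches $\tilde{\x}_{1:n,1},\dots,\tilde{\x}_{1:n,t}\in\X^n$,
\begin{equation}\label{decay}
\begin{aligned}
\frac1t\sum_{\tau=1}^t\I\bigl(\Sig_{p,\tau-1}(\tilde{\x}_{1:n,\tau})\bigr)
&\le 12n(1+\sigma^2)\,\frac{D_t(1+\log t)}{t}\\
&=\mathcal{O}\Bigl(\frac{\log(t)^{d+1}}{t}\Bigr).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}[Sketch]
For the determinant with $n\ge2$, the $\tau$-th term is at most $v_\tau^2$, and \eqref{key} applies directly. In all other cases the rule \eqref{rule} gives $v_\tau=V_\tau$. Applying \eqref{key} from halfway to the round that maximises $\tau V_\tau$ then shows $V_\tau\le6cD_t/\tau$ for $\tau\le t$. See Appendix~\ref{supp2}.
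\end{proof}

The proof also controls a single round, with one logarithm fewer.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm_decay},
\[
\max_{\x_{1:n}\in\X^n}\I\bigl(\Sig_{p,t-1}(\x_{1:n})\bigr)\le12n(1+\sigma^2)\frac{D_t}{t}=\mathcal{O}\Bigl(\frac{\log(t)^{d}}{t}\Bigr).
\]
\end{corollary}

\begin{remark}
The usual information gain argument bounds this maximum by a multiple of $\gamma_t/t$. By the lower bound on $\gamma_t$ in \cite{janz2026}, that is of strictly larger order on a cube.
\end{remark}

\section{Discussion \& Conclusion}
\label{sect5}

The decay rate of \emph{BALGPD} follows from two facts: prediction errors are orthogonal, and the GP is nearly finite-dimensional. The gradients are never manipulated. They may therefore be missing, have a different noise level, or be supplemented by higher derivatives, without any change to the proof. For the same reason, the rate does not quantify the benefit of gradients, either here or in \cite{yu2024}.

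Exact optimisation is not essential. If each selected batch attains a fixed fraction $\kappa\in(0,1]$ of the maximum in \eqref{rule}, the same proof gives \eqref{decay} with an extra factor $\kappa^{-2}$. For the trace and the maximum eigenvalue we do use that the batches are chosen greedily, as the theorem assumes. Information gain remains the appropriate tool for data collected under other rules, such as the safety-constrained variant in the experiments of \cite{yu2024}.

\appendix
\section{Supplementary Material: Complete Proofs}
\label{supp}

\subsection{An Inequality for the Predictive Variances}
\label{supp1}

\begin{proof}[Proposition~\ref{prop_taylor}]
Write $\mathbf{u}=\bm{\Lambda}\x$, and let $\xi_\alpha$, $\alpha\in\mathbb{N}_0^d$, be independent standard normal variables. Since $\sum_\alpha\mathbf{u}^\alpha\mathbf{w}^\alpha/\alpha!=e^{\mathbf{u}\cdot\mathbf{w}}$, the process
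\[
f(\x)=\sigma_f\,e^{-|\mathbf{u}|^2/2}\sum_\alpha\frac{\mathbf{u}^\alpha}{\sqrt{\alpha!}}\,\xi_\alpha
\]
has covariance $k$, so we may take it as our GP. Let $m=\lceil\max\{e^2R^2,2\log t\}\rceil$, and let $U$ be the span of the $\xi_\alpha$ with $\alpha_1+\dots+\alpha_d<m$. Then $\dim U\le m^d=D_t$. Using $(m+j)!\ge m!\,j!$ and $m!\ge(m/e)^m$, we get for $\x\in\X$
\[
\dist(f(\x),U)^2=\sigma_f^2e^{-|\mathbf{u}|^2}\sum_{j\ge0}\frac{|\mathbf{u}|^{2(m+j)}}{(m+j)!}
\le\frac{R^{2m}}{m!}\le\Bigl(\frac{eR^2}{m}\Bigr)^m .
\]
By the choice of $m$, this is at most $e^{-m}\le t^{-2}$. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop_bessel}]
Let $y_\tau=f(\z_\tau)+\varepsilon_\tau$ be the value observed at $\z_\tau$ in round $\tau$. Its noise $\varepsilon_\tau$ is orthogonal to $Y_\tau$ and to $f(\z_\tau)$. Hence
\[
w_\tau:=\frac{Q_\tau y_\tau}{\|Q_\tau y_\tau\|}=\frac{Q_\tau f(\z_\tau)+\varepsilon_\tau}{\sqrt{v_\tau+\sigma^2}}
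\qquad\text{satisfies}\qquad
\langle w_\tau,f(\z_\tau)\rangle=\frac{v_\tau}{\sqrt{v_\tau+\sigma^2}} .
\]
The $w_\tau$ are orthonormal, because $w_\tau\in Y_{\tau+1}\cap Y_\tau^\perp$.

Take $U$ from Proposition~\ref{prop_taylor}, and let $P$ be the orthogonal projection onto $Q_sU$. Fix $\tau\ge s$ and put $r=Q_sf(\z_\tau)$. Then $\|r\|\le\sqrt{V_s}$, and $\|r-Pr\|\le1/t$ because $Q_s$ does not increase distances. Since $v_\tau\le1$ and $w_\tau\perp Y_s$,
\[
\frac{v_\tau}{\sqrt{1+\sigma^2}}\le\langle w_\tau,r\rangle
=\langle Pw_\tau,r\rangle+\langle w_\tau,r-Pr\rangle
\le\|Pw_\tau\|\sqrt{V_s}+\frac1t .
\]
Squaring gives $v_\tau^2\le c\,(V_s\|Pw_\tau\|^2+t^{-2})$. For an orthonormal basis $(b_j)$ of $Q_sU$, Bessel's inequality gives
\[
\sum_{\tau=s}^t\|Pw_\tau\|^2=\sum_j\sum_{\tau=s}^t\langle b_j,w_\tau\rangle^2\le\sum_j\|b_j\|^2\le D_t .
\]
Summing the bound on $v_\tau^2$ over $s\le\tau\le t$ proves \eqref{key}. \qed
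\end{proof}

\subsection{Decay of the Predictive Covariance}
\label{supp2}

\begin{proof}[Theorem~\ref{thm_decay}]
Let $\mathbf{S}_\tau=\Sig_{p,\tau-1}(\x^*_{1:n,\tau})$. By \eqref{rule}, the $\tau$-th term of \eqref{decay} is at most $\I(\mathbf{S}_\tau)$. The matrix $\mathbf{S}_\tau$ is positive semidefinite, and $\tr\mathbf{S}_\tau\le nv_\tau$.

\smallskip\noindent
\emph{Determinant, $n\ge2$.} The inequality of arithmetic and geometric means gives $\det\mathbf{S}_\tau\le v_\tau^n\le v_\tau^2$. So \eqref{key} with $s=1$ yields
\begin{equation}\label{detsum}
\sum_{\tau=1}^t\det\mathbf{S}_\tau\le2cD_t ,
\end{equation}
which implies \eqref{decay}. For $n=1$ the determinant is the trace, which is treated next.

\smallskip\noindent
\emph{Trace and maximum eigenvalue.} Consider the batch made of $n$ copies of a point of variance $V_\tau$. All entries of its covariance matrix equal $V_\tau$, so both criteria take the value $nV_\tau$ on it. By \eqref{rule},
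\[
nV_\tau\le\I(\mathbf{S}_\tau)\le\tr\mathbf{S}_\tau\le nv_\tau\le nV_\tau .
\]
Thus $v_\tau=V_\tau$ and $\I(\mathbf{S}_\tau)=nV_\tau$.

Let $M=\max_{\tau\le t}\tau V_\tau$ be attained at $\tau=T$, and put $s=\lceil T/2\rceil$. Then $V_s\le2M/T$. The list $V_s,\dots,V_T$ has at least $T/2$ terms, each at least $V_T=M/T$. Hence \eqref{key} gives
\[
\frac T2\cdot\frac{M^2}{T^2}\le c\,\Bigl(\frac{2D_tM}{T}+\frac1T\Bigr),
\qquad\text{that is,}\qquad M^2\le2c\,(2D_tM+1).
\]
If $M\ge1$, the right side is at most $6cD_tM$. So in every case $M\le6cD_t$, and
\begin{equation}\label{pointwise}
\I(\mathbf{S}_\tau)=nV_\tau\le\frac{6cnD_t}{\tau}\qquad(1\le\tau\le t).
\end{equation}
Now $\sum_{\tau\le t}1/\tau\le1+\log t$ and $6c=12(1+\sigma^2)$ give \eqref{decay}. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor}]
The maximum in question is $\I(\mathbf{S}_t)$. For the trace, the maximum eigenvalue, or $n=1$, take $\tau=t$ in \eqref{pointwise}. For the determinant with $n\ge2$, the argument of Theorem~\ref{thm_order} applied to $Y_\tau\subseteq Y_{\tau+1}$ shows that $\Sig_{p,\tau-1}\succeq\Sig_{p,\tau}$ at every batch. Since $\mathbf{A}\succeq\mathbf{A}'\succeq0$ implies $\det\mathbf{A}\ge\det\mathbf{A}'$ \cite[Corollary~7.7.4]{horn2012}, the maxima $\det\mathbf{S}_\tau$ are non-increasing. Then \eqref{detsum} gives $t\det\mathbf{S}_t\le2cD_t$. \qed
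\end{proof}

\begin{remark}
Rule \eqref{rule}, like the rule in \cite{yu2024}, allows a batch to repeat a point. On the convex domains considered there, forbidding this does not affect the results. Unless $\X$ is a single point, batches of distinct points are dense in $\X^n$, so by continuity a maximiser among them also satisfies \eqref{rule}.
\end{remark}

\end{document}
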